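# Viterbi Decoding Can Replace Marginalization: How Many Latent States Does a Structured Perceptron Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A latent structured perceptron maximizes over hidden variables, whereas a latent conditional random field (LCRF) sums over them. Maximization is usually regarded as discarding the uncertainty in the hidden variables. We show that additional latent states can recover the lost accuracy, and we bound how many are needed. For every LCRF with $k$ states on sequences of length $m$, and every input distribution, some Viterbi-decoded chain with $K$ states comes within $\varepsilon$ of the Bayes accuracy, where $\ln K=\varepsilon^{-1}m^{o(1)}\ln(k/\varepsilon)$. Conversely, $\ln K=\Omega(\min\{1/\varepsilon,k\})$ is sometimes necessary. Thus, when $m$ is polynomial in $k$ and $\varepsilon=k^{-\alpha}$ with $0<\alpha\le1$, the worst-case requirement is $\ln K=k^{\alpha+o(1)}$. For discrete hidden Markov models and fixed $\varepsilon$, quasi-polynomially many states suffice, with no mixing assumption. The upper bounds come from randomly weighted chains whose single best path is an approximate sample from the LCRF.

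**Index Terms**—Structured perceptron, latent variable, Viterbi decoding, marginalization, Bayes accuracy, perturb-and-MAP

## 1 Introduction

In many sequence labeling problems, the labels depend on information that is never annotated, such as the phase of a gesture or a refined grammatical category. LCRFs represent this information by latent states and score a labeling by summing over all the latent sequences that produce it [2], [3]. Sun, Matsuzaki, and Li [1] replaced the sum by a maximum. Their latent structured perceptron needs only Viterbi decoding, and in their experiments it was at least as accurate as the LCRF. Latent structural SVMs [4] make the same replacement.

There is a standard objection to this step. The best latent sequence may carry an exponentially small share of the probability, so its labels can be poor predictions even when the model is correct [5], [6]. However, the objection compares two decoders for the *same* model. A perceptron model has its own weights and its own latent states. What matters is how many states it needs to match the best possible use of the LCRF.

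The direct constructions are exponential. Giving every latent sequence its own random perturbation takes about $k^m$ states. Storing a rounded vector of forward probabilities takes a number of states exponential in $k$. We show that exponential growth is needed in neither parameter. Our contributions are as follows:

- We convert any LCRF into a random chain of size $(km/\varepsilon)^{m^{o(1)}}$ whose Viterbi output follows the LCRF distribution up to error $\varepsilon$, on every input. The features are unchanged, and only the biases are random.
- For discrete observations and logarithmically bounded edge scores, we give a second construction of quasi-polynomial size. After smoothing, it covers every discrete hidden Markov model (HMM).
- We deduce that Viterbi models attain the Bayes accuracy up to $\varepsilon$. For general features, we show that the exponential dependence on $1/\varepsilon$ is necessary.
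- We show that some error must be allowed. Latently separating all the examples on which an LCRF is confident can require $e^{\Omega(k)}$ states.

## 2 Related Work

We review comparisons of the two decoders, methods for sampling by maximization, and lower bounds. We know of no earlier subexponential bound on the size of a Viterbi chain that matches the accuracy of an arbitrary LCRF or HMM.

### 2.1 Maximization and Marginalization

Liu and Ihler [5] give examples in which joint maximization mispredicts. Ping, Liu, and Ihler [6] find empirically that marginalization helps most when the hidden variables are uncertain. These comparisons keep the latent space fixed. To pass from sampling to prediction, we will replicate the latent variables while sharing the labels, a device due to Doucet, Godsill, and Robert [7].

### 2.2 Sampling by Maximization

A standard Gumbel variable satisfies $\Pr[G\le t]=\exp(-e^{-t})$ and $\mathbb E e^{tG}=\Gamma(1-t)$ for $t<1$. The classical *Gumbel identity* states that, for reals $v_c$ and independent standard Gumbel variables $G_c$,

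$$\max_c\,(v_c+G_c)=\ln\sum_c e^{v_c}+G', \tag{1}$$

where $G'$ is standard Gumbel. The maximizer is almost surely unique, is independent of $G'$, and equals $c$ with probability proportional to $e^{v_c}$.

Perturb-and-MAP methods [8], [9] use local perturbations, which keep decoding tractable but generally bias the sample. The closest precursor of our first construction is by Hazan, Maji, and Jaakkola [10]. They replicate variables and average perturbed maxima to approximate marginals on trees, without bounding the size of a chain that reads the input once. We average only two maxima per level and obtain concentration from a sum that (1) computes implicitly. Brunet and Derrida [11] analyzed chains with Gumbel edge weights and found corrections that decay only logarithmically in the width. Averaging two maxima removes the heavy tail responsible for this.

Our second construction follows the tradition of reducing counting and sampling to search [12], [13]. It borrows the merging of particle populations from [14], the estimation of population sizes by rare events from [15], and lexicographic weights from [16]. The new point is that the whole computation fits in a narrow chain.

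### 2.3 Lower Bounds

Classifiers that compare maxima of affine functions are known as min-plus threshold functions [17], [18]. Sign-rank gives lower bounds for them, but does not separate them from LCRFs, whose binary decisions also have small sign-rank. A method based on monochromatic rectangles is noted in [18] for bounded weights. Our last proof obtains such rectangles for arbitrary real weights.

## 3 Proposal

### 3.1 Problem Definition

An input is a sequence $\boldsymbol x=(x_1,\dots,x_m)$ of local feature vectors, with $m\ge2$. A *chain model of size $k$* has a set $\mathcal H$ of $k$ latent states, a map $\mathrm{Proj}$ from states to labels, and a score

$$F(\boldsymbol h|\boldsymbol x)=\sum_{j=1}^m\phi_j(h_j)+\sum_{j=2}^m\psi_j(h_{j-1},h_j). \tag{2}$$

Each node score $\phi_j(b)$ and edge score $\psi_j(a,b)$ is an affine function of $x_j$. Observations are *discrete* if $x_j$ is the indicator vector of a symbol from a finite alphabet. In that case, the local scores are arbitrary functions of the symbol.

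Used as an *LCRF*, the model defines $P(\boldsymbol h|\boldsymbol x)\propto e^{F(\boldsymbol h|\boldsymbol x)}$, and $P(\boldsymbol y|\boldsymbol x)$ is the law of $\mathrm{Proj}(\boldsymbol h)$. Used as a *Viterbi model*, as in [1], it outputs

$$\hat{\boldsymbol y}(\boldsymbol x)=\mathrm{Proj}\Big(\arg\max_{\boldsymbol h}F(\boldsymbol h|\boldsymbol x)\Big).$$

Ties are broken by a fixed order on latent sequences.

Our constructions store the position in the latent state, so their weights need not otherwise depend on it. They also forbid some states and transitions. For discrete observations, we implement this by a sufficiently large finite penalty. For general features, we use the score $-\infty$. Under any input distribution, replacing it by a large finite penalty changes the output with arbitrarily small probability.

Throughout, $\log$ has base 2, $[n]=\{1,\dots,n\}$, and $0<\varepsilon\le1/2$.

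### 3.2 Nested Averaging for General Features

By (1), a perturbed maximum computes the logarithm of a sum, up to noise $G'$. A later maximum over many independent versions implicitly adds their values of $e^{G'}$. This sum concentrates poorly, because $\mathbb E e^{G'}=\infty$. If we first average two versions, the summands become $e^{(G'+G'')/2}$, which has finite moments of every order below 2. We apply this observation recursively.

Put $L=\lceil\sqrt{\log m}\rceil$ and $B=2^L$, so that $B^L\ge m$. Form a tree of intervals with root $[m]$ and with the single positions as leaves at depth $L$. Each internal node is split into between 1 and $B$ consecutive intervals. Set

$$n=\lceil C_0(mL)^5k^4\varepsilon^{-5}\rceil$$

for a large absolute constant $C_0$. Write $\theta_j(a,b)=\phi_j(b)+\psi_j(a,b)$ with $\psi_1=0$, and fix an arbitrary state $h_0$.

A *choice* at a node $I$ with children $I_1,\dots,I_q$ is a tuple

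$$c=(a_0,\dots,a_q;\ i_1,\dots,i_q)\in\mathcal H^{q+1}\times[n]^q.$$

Here $a_0$ is the state just before $I$, and $a_t$ is the last state in $I_t$. We call $(a_0,a_q)$ the *ends* of $c$. At the root we require $a_0=h_0$.

Draw independent standard Gumbel variables $G(c)$ for the choices at the root, and $G(I,i,s,c)$ for the choices at other internal nodes, with $i\in[n]$ and $s\in\{1,2\}$. Define, from the leaves upward,

$$\begin{aligned}
X_{\{j\}}(a,b,i)&=\theta_j(a,b)\quad\text{at a leaf},\\
V_I(c)&=\sum_{t=1}^qX_{I_t}(a_{t-1},a_t,i_t),\\
X_I(a,b,i)&=\frac12\sum_{s=1}^2\ \max_{c\text{ with ends }(a,b)}\big[V_I(c)+G(I,i,s,c)\big].
\end{aligned} \tag{3}$$

At the root, take the single maximum of $V_{[m]}(c)+G(c)$.

We now unfold (3) into a chain. A *derivation* assigns a choice $c(I,z)$ to each internal node $I$ and each string $z\in\{1,2\}^{\mathrm{depth}(I)}$. It must satisfy one rule. If $c(I,z)=(a_0,\dots,a_q;i_1,\dots,i_q)$ and $I_t$ is internal, then $c(I_t,zs)$ has ends $(a_{t-1},a_t)$ for $s=1,2$. We give the latter choice the bias $G(I_t,i_t,s,c(I_t,zs))$, and the root choice $c$ the bias $G(c)$.

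Each $z\in\{1,2\}^{L-1}$ spells out a latent sequence $\boldsymbol h^z$ of the original model. The root value of (3) is the maximum, over derivations, of

$$2^{1-L}\sum_{z\in\{1,2\}^{L-1}}F(\boldsymbol h^z|\boldsymbol x)+\sum_{I,z}2^{-\mathrm{depth}(I)}\,\mathrm{bias}(I,z). \tag{4}$$

The new latent state at position $j$ lists $j$ and all choices $c(I,z)$ with $j\in I$, subject to the rule above. A transition is allowed when the two states agree on the nodes they share. Allowed sequences are then exactly the derivations. We charge each bias at the first position of its interval and each $\theta_j$ term at position $j$, which puts (4) in the form (2). The label at position $j$ is $\mathrm{Proj}(h_j^{1\cdots1})$.

### 3.3 Certified Populations for Discrete Observations

Suppose that observations are discrete and all edge scores lie in $[-W,0]$. Node scores are unrestricted. They may equal $-\infty$, provided that some state has a finite score at each position. Set

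$$p=\frac{\varepsilon}{8m},\quad n=\Big\lceil\frac{8e^{2W}}{p^2}\Big\rceil,\quad M=\frac{4n}{p^2},\quad N=\Big\lceil\frac{M^2}{p}\Big\rceil,\quad T=\lceil\log N\rceil.$$

Take a binary tree of intervals of depth $\ell=\lceil\log m\rceil$. The *joint* of an internal node is the first position of its right child.

We first describe a sampler. It builds a population of *particles* at each node. A particle is a latent sequence on that interval together with a *name* in $[N]$. At a leaf $j$ there are $n$ particles, named $1,\dots,n$. Their states are drawn independently with probabilities proportional to $e^{\phi_j}$, by applying the inverse distribution function to stored uniform variables.

For each internal node $I$ and all $u,v\in[N]$, store independent uniform variables $U_I(u,v),U'_I(u,v)\in[0,1]$ and $\mathrm{Name}_I(u,v)\in[N]$. For a left particle named $u$ and a right particle named $v$, let $w(u,v)=e^{\psi_j(h_{j-1},h_j)}$, where $j$ is the joint. The node is processed in two steps:

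1. Let $s_I$ be the largest $s\in\{0,\dots,T\}$ for which some pair satisfies
$$U'_I(u,v)\le2^{-s}w(u,v). \tag{5}$$
2. With $s=s_I$, keep each pair that satisfies
$$U_I(u,v)\le2^{-s}(n/p)\,w(u,v). \tag{6}$$
Concatenate its two sequences and name the result $\mathrm{Name}_I(u,v)$.

The sampler outputs the root particle with the largest name.

A chain cannot afford to store the populations. Instead, it guesses the numbers $s_I$ and certifies each guess with one pair of particles. Let $t_I\in\{0,\dots,T\}$ be *claims*, one for each internal node. A *record* on $I$ assigns a name to every node in the subtree of $I$, and a state to every position in $I$, subject to two conditions:

- Each leaf has a name in $[n]$ and the state of that leaf particle.
- At each internal node $J$, the children's names $u,v$ pass (6) with $s=t_J$, and $J$ has the name $\mathrm{Name}_J(u,v)$.

A *witness* for $I$ is a pair of records on its children that passes (5) with $s=t_I$. In both tests, $w$ is computed from the recorded states.

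A latent sequence of the new model consists of the claims, a witness for every internal node, and one further record on the root. This last record supplies the labels. With $\Lambda=mT+N$, the score is

$$\sum_I\Lambda^{1+\mathrm{depth}(I)}\,t_I+(\text{name of the root record}). \tag{7}$$

At position $j$, the state stores $j$ and the claims of the nodes containing $j$. For the root record, and for each of the at most $\ell$ witnesses covering $j$, it also stores $h_j$ and the names assigned to the nodes containing $j$ and to their siblings. Adjacent states must agree on shared entries.

Every test at an internal node can be checked on the transition into its joint, and the terms of (7) can be charged there. Leaf tests are checked by node scores. Hence this is a chain model.

## 4 Theoretical Analysis

We first state that both constructions simulate marginalization. We then turn to accuracy and latent separability. All proofs are in Section 5. The implied constants are absolute.

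### 4.1 Simulating Marginalization

In both constructions, the random weights are drawn before the input is seen.

**Theorem 1.** *For every LCRF of size $k$, the Viterbi model of Section 3.2 has size $K$ with*

$$\ln K=O\big(4^{\sqrt{\log m}}\ln(km/\varepsilon)\big).$$

*For every $\boldsymbol x$ and $\boldsymbol y$, it satisfies $\Pr[\hat{\boldsymbol y}(\boldsymbol x)=\boldsymbol y]\ge(1-\varepsilon)P(\boldsymbol y|\boldsymbol x)$.*

**Theorem 2.** *For every LCRF of size $k$ with discrete observations and edge scores in $[-W,0]$, the Viterbi model of Section 3.3 has size $K$ with*

$$\ln K=O\big(\log m\,\ln k+\log^2m\,(W+\ln(m/\varepsilon))\big).$$

*For every $\boldsymbol x$, the law of $\hat{\boldsymbol y}(\boldsymbol x)$ is within total variation distance $\varepsilon$ of $P(\cdot|\boldsymbol x)$.*

### 4.2 Bayes Accuracy

**Definition 1.** *The* sequence accuracy *of a classifier is the probability that its entire labeling is correct. Its* token accuracy *is the expected fraction of correct labels. In either case, the* Bayes accuracy *is the optimum over all classifiers. Data* follow an LCRF *if $\boldsymbol x$ has an arbitrary distribution and $\boldsymbol y$ is drawn from $P(\cdot|\boldsymbol x)$. Data* follow an HMM *if the HMM generates $(\boldsymbol h,\boldsymbol x)$ and $\boldsymbol y=\mathrm{Proj}(\boldsymbol h)$.*

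**Theorem 3.** *Let the data follow an LCRF of size $k$, and put $g(m)=4^{\sqrt{\log m}}$. Alternatively, let them follow a $k$-state HMM with discrete observations, and put $g(m)=\log^2m$. Then some Viterbi model with finite weights and*

$$\ln K=O\big(\varepsilon^{-1}g(m)\ln(km/\varepsilon)\big) \tag{8}$$

*has sequence accuracy within $\varepsilon$ of the Bayes accuracy. The same holds for token accuracy with $\varepsilon^{-2}$ in place of the leading $\varepsilon^{-1}$.*

For general features, the factor $\varepsilon^{-1}$ in (8) is necessary.

**Theorem 4.** *For all integers $t\ge1$ and $m\ge2$, there are data following an LCRF of size $4t$ on which every Viterbi model with $\ln K\le t/34$ falls short of the Bayes sequence accuracy by more than $1/(20000\,t)$.*

Let $K^*(k,m,\varepsilon)$ be the least size that suffices to come within $\varepsilon$ of the Bayes sequence accuracy, in the worst case over data following an LCRF of size at most $k$. Combining Theorem 3 with Theorem 4 for $t=\lfloor\min\{k/4,\,1/(20000\varepsilon)\}\rfloor$ gives the exponent.

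**Corollary 1.** *Fix $\alpha\in(0,1]$ and let $2\le m\le k^{O(1)}$. Then, as $k\to\infty$,*

$$\ln K^*(k,m,k^{-\alpha})=k^{\alpha+o(1)}.$$

### 4.3 Latent Separability

**Definition 2.** *A Viterbi model* latently separates *a finite set of examples if, on each example, every highest-scoring latent sequence projects to the correct labeling.*

This is the latent separability of [1] for maximized estimation, with any positive margin.

**Theorem 5.** *For every $n\ge1$, there is an LCRF of size $4n$, with $m=2$, discrete observations, and $W=\ln(1600n)$, that has the following property. Every Viterbi model that latently separates $\{(\boldsymbol x,\boldsymbol y):P(\boldsymbol y|\boldsymbol x)\ge0.9\}$ has more than $e^{n/800}$ states.*

### 4.4 Interpretations and Discussions

Uncertainty spread over exponentially many latent sequences does not by itself make maximization exponentially more expensive. For fixed $\varepsilon$ and $m\le k^{O(1)}$, Theorem 3 gives $\exp(k^{o(1)})$ states in general and $\exp(O(\log^3k))$ states for discrete HMMs. Neither bound depends on the number of features or the size of the vocabulary. Exponential costs arise when we ask for very small excess error (Theorem 4) or for agreement on every confident input (Theorem 5).

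Theorem 1 also connects the two training rules. Write the LCRF score as $\boldsymbol w\cdot\boldsymbol f(\boldsymbol h,\boldsymbol x)$, and give a derivation the average feature vector of its copies $\boldsymbol h^z$. The proof applies to each copy. It also applies when the states at position $j$ are restricted to those with the gold label $y_j^*$. Consider the perceptron update that adds the features of the best restricted derivation and subtracts those of the best unrestricted one. Its expectation over the biases is within $4\varepsilon\max_{\boldsymbol h}\|\boldsymbol f(\boldsymbol h,\boldsymbol x)\|$ of $\nabla_{\boldsymbol w}\ln P(\boldsymbol y^*|\boldsymbol x)$.

These results describe what the model class can achieve. They do not show that the training algorithm of [1] finds these weights, and the constructions are too large for practical use as they stand.

## 5 Proofs and Derivations

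**Proof of Theorem 1.** A state contains $2^L-1$ choices. Hence $K\le m(kn)^{(B+1)2^L}$, and $(B+1)2^L\le8\cdot4^{\sqrt{\log m}}$. This gives the size bound.

Fix $\boldsymbol x$. For nonroot nodes, put

$$S_I(a,b)=\sum_{i=1}^ne^{X_I(a,b,i)}.$$

For internal nonroot nodes, let $Z_I(a,b)$ be the sum of $e^{V_I(c)}$ over the choices with ends $(a,b)$. Let $Z_{\rm root}$ be the corresponding sum over all root choices.

By (1), each maximum in (3) has the form $\ln Z_I(a,b)+G'(I,a,b,i,s)$, and similarly at the root. Different maxima use disjoint sets of Gumbel variables. Conditional on all deeper levels, the variables $G'$ at one level are therefore independent standard Gumbels, and they are independent of the maximizers at that level. Moreover, every $X$ is a function of the $G'$ at its own and deeper levels. Induction from the leaves gives two facts:

- All the variables $G'$ are independent standard Gumbels.
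- Conditional on all the $G'$, the maximizers are independent, and each selects $c$ with probability proportional to $e^{V_I(c)}$.

At a leaf, $S_{\{j\}}(a,b)=ne^{\theta_j(a,b)}$. At an internal nonroot node,

$$S_I(a,b)=Z_I(a,b)\,\rho_I(a,b),\qquad \rho_I(a,b)=\sum_{i=1}^ne^{[G'(I,a,b,i,1)+G'(I,a,b,i,2)]/2}. \tag{9}$$

The optimal derivation is almost surely unique and uses the maximizer at every choice. The sequence $\boldsymbol h^{1\cdots1}$ consults one maximizer at each internal node. Condition on all the $G'$ and sum over the indices $i_t$. The maximizer at $I$ then selects the states $a_0,\dots,a_q$ with probability

$$\frac{\prod_{t}S_{I_t}(a_{t-1},a_t)}{Z_I(a_0,a_q)},$$

whichever index was passed down by the parent. At the root, the denominator is $Z_{\rm root}$. Multiplying over the tree and using (9), we obtain

$$\Pr[\boldsymbol h^{1\cdots1}=\boldsymbol h\mid G']=\frac{n^m}{Z_{\rm root}}\;e^{F(\boldsymbol h|\boldsymbol x)}\prod_{I\text{ internal, nonroot}}\rho_I(h_{\min I-1},h_{\max I}). \tag{10}$$

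It remains to show that the product is nearly constant in $\boldsymbol h$. The summands of $\rho_I(a,b)$ are independent, with mean $\Gamma(1/2)^2=\pi$ and $3/2$-moment $\Gamma(1/4)^2$. The von Bahr–Esseen inequality [19] states that $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ for independent centered variables. With $\eta=\varepsilon/(4mL)$, Markov's inequality gives

$$\Pr\Big[\frac{\rho_I(a,b)}{\pi n}\notin[e^{-\eta},e^{\eta}]\Big]=O(n^{-1/2}\eta^{-3/2}).$$

There are at most $mLk^2$ triples $(I,a,b)$. For $C_0$ large enough, all these ratios lie in $[e^{-\eta},e^\eta]$ with probability at least $1-\varepsilon/2$. On that event, the product in (10) varies with $\boldsymbol h$ by a factor of at most $e^{2mL\eta}=e^{\varepsilon/2}$. Since (10) sums to one, it is at least $e^{-\varepsilon/2}P(\boldsymbol h|\boldsymbol x)$. Averaging over $G'$ and projecting to labels completes the proof. □

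**Proof of Theorem 2.** The description of the states gives $K\le m(T+1)^\ell(kN^{2\ell+1})^{\ell+1}$. Since $\ln N=O(W+\ln(m/\varepsilon))$, the size bound follows. Fix $\boldsymbol x$. We bound the failure probability of the sampler, determine its output law, and show that Viterbi decoding reproduces it.

*Failure probability.* Process the leaves first, then the internal nodes with children before parents. At an internal node, put $C=\sum_{u,v}w(u,v)$, summed over pairs of particles. Stop and declare failure:

- after step 1, if $s_I$ does not exist or $2^{-s_I}C\notin[p,2/p]$;
- after step 2, if the population size is outside $[n/2,M]$ or two particles have the same name.

Suppose no failure has occurred so far. Then distinct pairs use independent fresh variables, and

$$2n/p^2\le e^{-W}n^2/4\le C\le M^2.$$

Let $s_0$ be the least integer with $2^{-s_0}C<p$. By a union bound, some pair passes (5) at $s_0$ with probability at most $p$. There is also an $s_1\in\{0,\dots,T\}$ with $2^{-s_1}C\in[1/p,2/p)$. The probability that no pair passes at $s_1$ is at most $e^{-1/p}\le p$. Thus step 1 fails with probability at most $2p$.

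If step 1 succeeds, put $\tau=2^{-s_I}n/p$ and $\mu=\tau C$. Then $n\le\mu\le2n/p^2\le C$, so $\tau\le1$. Each pair is kept independently with probability $\tau w(u,v)$. By Chebyshev's inequality, the population size differs from $\mu$ by more than $\mu/2$ with probability at most $4/n\le p$. Given an admissible size, names collide with probability at most $M^2/N\le p$. The total failure probability is at most $4mp=\varepsilon/2$.

*Output law.* During the process, $[m]$ is partitioned into blocks, namely the maximal processed nodes and the unprocessed leaves. Each block $I$ carries a measure $\nu_I$ on its latent sequences. An unprocessed leaf carries $e^{\phi_j}$. A processed node puts mass $\omega_I$ on each particle. Here $\omega_{\{j\}}=n^{-1}\sum_be^{\phi_j(b)}$ at a leaf, and $\omega_I=\omega_{\rm left}\,\omega_{\rm right}/\tau$ at an internal node. Define

$$\Phi(\boldsymbol h)=\prod_{\text{blocks }I}\nu_I(\boldsymbol h_I)\prod_{\substack{j>1\\ j\text{ starts a block}}}e^{\psi_j(h_{j-1},h_j)}.$$

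Initially $\Phi=e^{F(\cdot|\boldsymbol x)}$. Call its total mass $Z$. Step 1 does not change $\Phi$. Sampling a leaf and performing step 2 each preserve the conditional expectation of $\Phi$. Freezing $\Phi$ at a failure, we obtain a martingale.

After one of these sampling steps at $I$, the total mass $|\Phi|$ equals $\omega_I\sum\gamma(\boldsymbol h_I)$, summed over the new particles. Here $\gamma$ is the total weight of the other blocks and of all edges between blocks. Only two edge scores in $\gamma$ depend on $\boldsymbol h_I$, so $\gamma_{\max}/\gamma_{\min}\le e^{2W}$.

Consider the conditional variance of $|\Phi|$ divided by its squared conditional mean. At a leaf, $|\Phi|$ is a sum of $n$ independent identically distributed terms, so this ratio is at most $e^{2W}/n$. In step 2, it is at most

$$\frac{\sum_{u,v}\tau w\gamma^2}{\big(\sum_{u,v}\tau w\gamma\big)^2}\le\frac{\gamma_{\max}}{\mu\,\gamma_{\min}}\le\frac{e^{2W}}{n}.$$

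There are fewer than $2m$ sampling steps. The final measure therefore satisfies $\mathbb E|\Phi|^2\le Z^2e^{mp^2/4}$. For $\Delta=\big||\Phi|/Z-1\big|$, this gives $\mathbb E\Delta\le\varepsilon/8$.

On success, symmetry of the names makes the output a uniformly chosen root particle. Its conditional law is thus $\Phi/|\Phi|$. For any set $A$ of latent sequences, $\Phi(A)/Z\le\Phi(A)/|\Phi|+\Delta$ on success, and $\Phi(A)/Z\le1+\Delta$ always. Hence

$$P(A|\boldsymbol x)=\mathbb E\,\Phi(A)/Z\le\Pr[\text{success, output}\in A]+\varepsilon/2+\varepsilon/8. \tag{11}$$

*Agreement with Viterbi decoding.* Assume success. If $t_J=s_J$ throughout the subtree of $I$, induction shows that the records on $I$ correspond exactly to its particles. In particular, the claims $t_I=s_I$ admit witnesses and a root record.

Consider an allowed sequence with other claims, and let $d$ be the greatest depth at which a claim differs. Below depth $d$, records correspond to true particles. Each witness at depth $d$ therefore forces $t_I\le s_I$, and at least one inequality is strict. This loses at least $\Lambda^{d+1}$ in (7). The shallower claims and the root name together gain less than $(mT+N)\Lambda^d=\Lambda^{d+1}$.

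Every optimal sequence thus has the true claims, and its root record is the particle with the largest name. The theorem follows from (11). □

**Proof of Theorem 3.** For an HMM, first mix each transition distribution with the uniform distribution, giving the latter weight $\varepsilon/(8m)$. By coupling, the data distribution changes by at most $\varepsilon/8$ in total variation. The gap between any classifier and the Bayes accuracy changes by at most $\varepsilon/4$. The new posterior is an LCRF with $W=\ln(8km/\varepsilon)$. Below, we use Theorem 2 in this case and Theorem 1 otherwise.

*Sequence accuracy.* Put $r=\lceil1/\varepsilon\rceil$. Form the LCRF whose states are the $r$-tuples of original states with a common label, and whose scores are added across coordinates. It has size at most $k^r$, and any edge bound $W$ becomes $rW$. Its label distribution is proportional to $P(\boldsymbol y|\boldsymbol x)^r$.

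Fix $\boldsymbol x$, and write $A_s=\sum_{\boldsymbol y}P(\boldsymbol y|\boldsymbol x)^{s+1}$ and $p_*=\max_{\boldsymbol y}P(\boldsymbol y|\boldsymbol x)$. A sample from the new LCRF is correct with probability $A_r/A_{r-1}$. Jensen's inequality gives $A_{r-1}\le A_r^{(r-1)/r}$, so

$$\frac{A_r}{A_{r-1}}\ge A_r^{1/r}\ge p_*^{1+1/r}\ge p_*+\frac{p_*\ln p_*}{r}\ge p_*-\frac1{er}.$$

Simulate the new LCRF with error $\varepsilon/4$. Averaged over the data and the random weights, the total loss is at most $\varepsilon/e+\varepsilon/4+\varepsilon/4<\varepsilon$. Some realization of the weights does at least this well. The remaining slack permits finite penalties, and the size satisfies (8).

*Token accuracy.* Take $r=\lceil32/\varepsilon^2\rceil$ independent simulations of the original LCRF, each with error $\varepsilon/8$. Form their product chain by adding scores and breaking ties lexicographically. Its best sequence is the tuple of their best sequences. Label each product state by a plurality vote.

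At a given input and position, let $q$ be the label distribution of one simulation, and let $\hat q$ be the empirical distribution of the votes. The winner $\hat y$ satisfies

$$\mathbb E\big[\max_yq(y)-q(\hat y)\big]\le\sqrt2\;\mathbb E\|\hat q-q\|_2\le\sqrt{2/r}\le\varepsilon/4.$$

Replacing $q$ by the true marginal costs at most $\varepsilon/4$. Including smoothing, the total loss is at most $3\varepsilon/4$. We fix the weights as before. □

**Proof of Theorem 4.** The states are triples $(y,a,s)\in\{\pm1\}\times[t]\times\{\pm1\}$, with label $y$. Let $x_j=0$ for $j\ne2$. Let $x_2=\xi$ be standard Gaussian in dimension $d=2t^2$, with coordinates indexed by $\{\pm1\}\times[t]^2$. With $\lambda=1/12$, set

$$F(\boldsymbol h|\boldsymbol x)=\lambda s_2\,\xi_{y_2,a_1,a_2}+\ln(2m)\sum_{j\ne2}\mathbf 1[y_j=1].$$

The labels other than $y_2$ are independent of $(\xi,y_2)$. Their most likely pattern is all ones, and it has probability at least $1/2$. For a coordinate $i=(y,a,a')$, write $\sigma_i=y$. Then $\sum_i\sigma_i=0$ and

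$$b(\xi):=\mathbb E[y_2|\xi]=\frac{\sum_i\sigma_i\cosh\lambda\xi_i}{\sum_i\cosh\lambda\xi_i}.$$

A classifier whose second output is $f(\xi)\in\{\pm1\}$ therefore falls short of the Bayes sequence accuracy by at least

$$\tfrac14\big(\mathbb E|b|-\mathbb E[fb]\big). \tag{12}$$

*Approximation of $b$.* Put $Q=\sum_i\sigma_i(\xi_i^2-1)$ and $u_i=e^{-\lambda^2/2}\cosh\lambda\xi_i$. Direct calculation gives $\mathbb Eu_i=1$ and $\mathrm{Var}(u_i)=\cosh\lambda^2-1\le\lambda^4$. It also gives

$$\mathbb E\Big(u_i-1-\frac{\lambda^2}{2}(\xi_i^2-1)\Big)^2=\cosh\lambda^2-1-\frac{\lambda^4}{2}\le\lambda^8.$$

Write $b=A/D$, where $A=d^{-1}\sum_i\sigma_iu_i$ and $D=d^{-1}\sum_iu_i\ge1/2$. By Cauchy–Schwarz, $\mathbb E|b-A|\le2\,\mathbb E|A(1-D)|\le2\lambda^4/d$. By independence, $\mathbb E|A-\lambda^2Q/(2d)|\le\lambda^4/\sqrt d$. Thus

$$\mathbb E\Big|b-\frac{\lambda^2Q}{2d}\Big|\le\frac{3\lambda^4}{\sqrt d}. \tag{13}$$

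Also, $\mathbb EQ^2=2d$ and $\mathbb EQ^4=12d^2+48d\le60d^2$. Hölder's inequality yields

$$\mathbb E|Q|\ge(\mathbb EQ^2)^{3/2}(\mathbb EQ^4)^{-1/2}\ge\sqrt d/3. \tag{14}$$

*Correlation of a Viterbi model with $Q$.* Consider a Viterbi model of size $K$. Latent sequences with the same first two states have scores that differ by constants, so at most one of them is ever selected. The selected sequence therefore partitions $\mathbb R^d$ into at most $K^2$ cells. Each cell is an intersection of halfspaces, and $f$ is constant on it.

For a cell $C$ of probability $p_C>0$, let $\mu_C$ be the conditional mean of $\xi$, and let $v_{C,i}$ be the conditional variance of $\xi_i$. By the Brascamp–Lieb inequality [20], a standard Gaussian conditioned on a convex set has variance at most 1 in every unit direction. Hence

$$\big|\mathbb E[Q|C]\big|\le\|\mu_C\|^2+\sum_i(1-v_{C,i}).$$

By the law of total variance, the two terms on the right have the same average over cells. Jensen's inequality gives

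$$e^{\|\mu_C\|^2}\le\mathbb E[e^{\mu_C\cdot\xi}|C]\le e^{\|\mu_C\|^2/2}/p_C,$$

so $\|\mu_C\|^2\le2\ln(1/p_C)$. Consequently,

$$\mathbb E[fQ]\le4\sum_Cp_C\ln(1/p_C)\le8\ln K. \tag{15}$$

If $\ln K\le t/34\le\sqrt d/48$, then (13)–(15) show that (12) is at least

$$\frac{\lambda^2}{4\sqrt d}\Big(\frac16-\frac{4\ln K}{\sqrt d}-6\lambda^2\Big)\ge\frac{\lambda^2}{96\sqrt d}>\frac1{20000\,t}.\qquad\square$$

**Proof of Theorem 5.** The input is a pair of symbols $\alpha,\beta\in\{\pm1\}^n$. The states are triples $(y,i,s)\in\{\pm1\}\times[n]\times\{\pm1\}$, with label $y$. The first node score is zero if $\alpha_i=s$. The second is zero if $\beta_i=ys$. The edge score is zero if the two states are equal. All other local scores are $-\ln(1600n)$.

Exactly $n$ latent sequences have score zero, one for each $i$, and the $i$th has both labels equal to $\alpha_i\beta_i$. The others have total weight at most $n/100$. Writing $\mathrm{dist}$ for Hamming distance, we have

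$$\mathrm{dist}(\alpha,y\beta)\le n/20\quad\Longrightarrow\quad P((y,y)|\alpha,\beta)\ge\frac{0.95}{1.01}>0.9. \tag{16}$$

In any Viterbi model of size $K$, the best score has the form

$$V(\alpha,\beta)=\max_h\,[f_h(\alpha)+g_h(\beta)],$$

where $h$ is the first state. Choose a permutation $\pi$ of $\{\pm1\}^n$ that maximizes $\sum_\alpha V(\alpha,\pi\alpha)$. Some state $h$ attains the maximum at $(\alpha,\pi\alpha)$ for all $\alpha$ in a set $A$ of density at least $1/K$. For $\alpha,\alpha'\in A$,

$$\begin{aligned}
V(\alpha,\pi\alpha')+V(\alpha',\pi\alpha)&\ge f_h(\alpha)+g_h(\pi\alpha')+f_h(\alpha')+g_h(\pi\alpha)\\
&=V(\alpha,\pi\alpha)+V(\alpha',\pi\alpha').
\end{aligned}$$

Optimality of $\pi$ forces equality. Thus $h$ begins a highest-scoring sequence on every input in $A\times\pi A$.

Let $y=-\mathrm{Proj}(h)$, and let $R=\mathrm{dist}(\zeta,A)$ for a uniform $\zeta\in\{\pm1\}^n$. The bounded differences inequality [21] bounds each of $\Pr[R\ge\mathbb ER+u]$ and $\Pr[R\le\mathbb ER-u]$ by $e^{-2u^2/n}$ for $u\ge0$. Since $\Pr[R=0]\ge1/K$, we get $\mathbb ER\le\sqrt{(n\ln K)/2}$. The set $y\cdot\pi A$ also has density at least $1/K$, so it contains a point with $R\le\sqrt{2n\ln K}$.

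If $\ln K\le n/800$, this distance is at most $n/20$. By (16), some input in $A\times\pi A$ then has the confident labeling $(y,y)$. On that input, a highest-scoring sequence begins with the opposite label, so the model does not latently separate the examples. □

## 6 Conclusions and Future Work

We studied how much accuracy a chain model must lose when it maximizes over hidden variables instead of summing over them. For any fixed tolerance, a subexponential enlargement of the latent space recovers the Bayes accuracy of every LCRF, and a quasi-polynomial enlargement does so for every discrete HMM. For general features, polynomial lengths, and tolerances $k^{-\alpha}$ with $0<\alpha\le1$, the logarithm of the required size is $k^{\alpha+o(1)}$.

Three questions remain open. We do not know whether polynomially many states suffice at fixed tolerance. Theorem 4 uses real-valued features, so it does not settle the dependence on $\varepsilon$ for discrete HMMs. Finally, it would be useful to know when ordinary perceptron training finds models of comparable accuracy.
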